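\documentclass[leqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\def\R{\mathbb{R}}
\def\la{\langle}
\def\ra{\rangle}
\def\ph{\varphi}
\def\ve{\varepsilon}
\def\dd{\delta}
\def\lm{\lambda}
\def\sm{\tfrac12}
\begin{document}

\begin{center}
{\bf\Large A Condition-Free Iteration Bound for Generalized Newton\\ Algorithms in Squared-Hinge Minimization}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract.} We study generalized Newton algorithms for minimizing the sum of a strongly convex quadratic function and the squared positive parts of $m$ affine functions whose linear parts have rank $p$. With exact line search, or with an inexact rule of the Wolfe type, the algorithms are shown to find the minimizer in a number of iterations bounded in terms of $m$ and $p$ alone. The bound does not involve the starting point, the modulus of tilt stability, the Lipschitz constant of the gradient, or any nondegeneracy measure. It is $2^{O(mp)}$ for every choice of active sets at kinks, and $(m+1)^{O(p^2)}$ for the usual choices and for the graphical derivative-based directions of Mordukhovich and Sarabi. In particular, the latter bound is polynomial in $m$ in each fixed dimension. For augmented Lagrangians of strongly convex quadratic programs, the number of Newton steps is thus bounded uniformly in the multiplier and the penalty parameter. Examples show that such uniformity fails for Armijo backtracking and for second-order cone constraints.\\[1ex]
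{\bf Key words.} Generalized Newton method, piecewise quadratic functions, finite termination, jamming, augmented Lagrangians, iteration complexity.\\[1ex]
{\bf Mathematics Subject Classification (2020)} 90C20, 90C60, 49M15, 49J52
}

\section{Introduction}\label{intro}

Newton's method minimizes a strongly convex quadratic function in one step, however badly that function is conditioned. This paper asks what remains of that property for the problem
\begin{equation}\label{main}
\mbox{minimize }\;\ph(x):=\sm\la Qx,x\ra+\la c,x\ra+\sm\big\|(Ax-b)_+\big\|^2\;\mbox{ subject to }\;x\in\R^n,
\end{equation}
where $Q$ is symmetric and positive-definite, $A$ is an $m\times n$ matrix of rank $p\ge1$, and the positive part is taken componentwise. The function $\ph$ is of class ${\cal C}^{1,1}$ but not ${\cal C}^2$. Problems of this form are among the main uses of the semismooth Newton method \cite{qs}. They arise in augmented Lagrangian methods for quadratic programming \cite{htp} and the Lasso \cite{lst}, and in the training of support vector machines \cite{kd,man}.

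Mordukhovich and Sarabi \cite{ms} designed two generalized Newton algorithms for tilt-stable minimizers and proved their local superlinear convergence under semismoothness$^*$. They illustrated the one based on graphical derivatives, which for \eqref{main} uses the directions of Pang's method \cite{pang}, by extended linear-quadratic programs and by augmented Lagrangians, and they proposed to globalize it by a line search. Their analysis does not say how many iterations the globalized algorithm needs. The question is pressing for augmented Lagrangians, whose conditioning deteriorates by design as the penalty parameter grows.

Finite termination of Newton methods with line search on piecewise quadratic functions has long been known; see Han \cite{han}, Madsen and Nielsen \cite{mn}, Li and Swetits \cite{ls}, Sun \cite{sun}, Mangasarian \cite{man}, and Keerthi and DeCoste \cite{kd}. These are the results closest to ours. The usual proof shows that the iterates converge and that a Newton step is exact near the solution. The resulting count depends on the condition number and on the size of that neighborhood, so it is unbounded even when $m$ and $n$ are fixed. The recent global rates for generalized Newton methods \cite{adps,kmpt} also involve Lipschitz or regularity constants of the data. Bounds of a combinatorial nature are available under extra structure, such as the monotonicity of iterates for $M$-matrices \cite{hik} or a fixed discount factor in policy iteration \cite{ye}. Without such structure undamped Newton iterations may cycle \cite{bg}, while damped ones may in principle take arbitrarily many short steps among the same pieces. The latter behavior is familiar from feasible direction methods as {\em jamming} \cite{wolfe}.

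We prove that this cannot happen for \eqref{main}. If the stepsizes are found by exact line search, or by the inexact rule of Algorithm~\ref{alg}, then the minimizer is reached after at most
\begin{equation*}
C\,(mN+1)^{10p+15}
\end{equation*}
iterations, where $C$ is an absolute constant and $N\le2^m$ is the number of distinct active sets used. For the directions of \cite[Algorithm~5.1]{ms} and for the usual semismooth Newton directions we have $N\le(m+1)^p$. To the best of our knowledge, no bound independent of the numerical data was known for these algorithms on \eqref{main}. Our bound is exponential when $p$ is allowed to grow, and we do not claim that it is sharp. All computations are assumed to be exact.

The proof has three ingredients. A short step always activates a hinge term, and we show that subsequent short steps cannot undo this: the term may become inactive again, but a suitable weighted sum of the hinge residuals persists. Like the $M$-matrix theory of \cite{hik}, this uses the convexity of the positive part, but it needs no sign condition on the data. Next, the persistent sums place the iterates of any sequence of short steps in distinct cells of a hyperplane arrangement. Finally, slow convergence toward the minimum value of a quadratic piece is confined to the vicinity of finitely many critical scales. Arguments with few critical scales have been used for other algorithms; see, e.g., \cite{vy,ye}.

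Section~\ref{prelim} formulates the algorithm and relates it to graphical derivatives. Section~\ref{est} derives the estimates for damped steps, and Section~\ref{jam} uses them to exclude jamming. The main theorem is proved in Section~\ref{term}. Section~\ref{appl} gives applications to constrained optimization.

We use the Euclidean norm and denote the transpose of a matrix by an asterisk. Inequalities between vectors are componentwise. For $S\subset\{1,\ldots,m\}$ with complement $S^c$, the vector $w_S$ and the matrix $A_S$ are obtained from $w\in\R^m$ and $A$ by setting the entries or rows outside $S$ to zero. The $j$th row of $A$ is $a_j$, and the $j$th entry of a vector $w_k$ is $w_{k,j}$.

\section{Problem Setting and Preliminaries}\label{prelim}

The function $\ph$ in \eqref{main} is strongly convex, so its unique minimizer is tilt-stable with modulus $\|Q^{-1}\|$. Put
\begin{equation*}
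u(x):=Ax-b,\qquad r(x):=u(x)_+,\qquad v(x):=\big(-u(x)\big)_+ .
\end{equation*}
Then $u=r-v$ and $\nabla\ph(x)=Qx+c+A^*r(x)$. With each index set $S$ we associate the quadratic function
\begin{equation*}
\ph_S(x):=\sm\la Qx,x\ra+\la c,x\ra+\sm\|u(x)_S\|^2,
\end{equation*}
its Hessian $H_S:=Q+A_S^*A_S$, its minimizer $y^S$, its minimum value $\mu_S$, and the vector $\lm^S:=u(y^S)_S$. The entries of $\lm^S$ may have either sign.

\begin{Algorithm}[\bf generalized Newton method with line search]\label{alg}
Pick $x_0\in\R^n$ and set $k:=0$.\\
{\bf Step~1:} If $\nabla\ph(x_k)=0$, then stop.\\
{\bf Step~2:} Choose $S_k$ with $\{j\,|\,u_j(x_k)>0\}\subset S_k\subset\{j\,|\,u_j(x_k)\ge0\}$ and solve $H_{S_k}d_k=-\nabla\ph(x_k)$.\\
{\bf Step~3:} If $\ph(x_k+d_k)<\ph(x_k)$, choose any $t_k>0$ with $\ph(x_k+t_kd_k)\le\ph(x_k+d_k)$. Otherwise choose any $t_k\in(0,1)$ with
\begin{equation}\label{rule}
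\big|\la\nabla\ph(x_k+t_kd_k),d_k\ra\big|\le\frac{1-t_k}{2}\,\big|\la\nabla\ph(x_k),d_k\ra\big|.
\end{equation}
{\bf Step~4:} Set $x_{k+1}:=x_k+t_kd_k$, increase $k$ by one, and go to Step~1.
\end{Algorithm}

We call an iteration {\em full} in the first case of Step~3 and {\em damped} in the second. Since $d_k$ is a descent direction, in the second case the minimizer of $t\mapsto\ph(x_k+td_k)$ lies in $(0,1)$, and all stepsizes near it satisfy \eqref{rule}. Thus {\em exact line search}, over $[0,\infty)$ or over $[0,1]$, is always admissible. It can be performed by sorting at most $m$ breakpoints. The unit stepsize is admissible whenever it decreases $\ph$.

The graphical derivative-based algorithm of \cite{ms} takes its direction from the inclusion
\begin{equation}\label{gd}
-\nabla\ph(x)\in(D\nabla\ph)(x)(d).
\end{equation}
Since $\nabla\ph$ is Lipschitz continuous and directionally differentiable, its graphical derivative $D\nabla\ph$ is its directional derivative. The next observation shows that Step~2 covers this choice.

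\begin{Proposition}[\bf directions generated by graphical derivatives]\label{gdir}
For each $x\in\R^n$, inclusion \eqref{gd} has a unique solution $d$. It satisfies $H_Sd=-\nabla\ph(x)$, where $S=\{j\,|\,u_j(x+td)>0\}$ for all small $t>0$. This index set is admissible in Step~{\rm2}.
\end{Proposition}
\begin{proof}
The directional derivative of $\nabla\ph$ at $x$ in the direction $d$ is
\begin{equation*}
Qd+\sum_{u_j(x)>0}\la a_j,d\ra a_j+\sum_{u_j(x)=0}\la a_j,d\ra_+a_j.
\end{equation*}
This is the gradient of a strongly convex function of $d$, so \eqref{gd} is uniquely solvable. The displayed vector equals $H_Sd$, where $S$ consists of the indices with $u_j(x)>0$ and those with $u_j(x)=0<\la a_j,d\ra$. This is the set in the statement.
\end{proof}

We also need a standard count.

\begin{Proposition}[\bf sign patterns of affine functions]\label{count}
Let $f_1,\ldots,f_K$ be affine functions on a $p$-dimensional space. As $z$ ranges over this space, there are at most $(K+1)^p$ distinct sets $\{i\,|\,f_i(z)>0\}$.
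\end{Proposition}
\begin{proof}
Pick one point for each set. For small $\eta>0$, these points lie in distinct open cells of the arrangement of the hyperplanes $\{f_i=\eta\}$ given by the nonconstant $f_i$. An arrangement of at most $K$ hyperplanes in dimension $p$ has at most $\sum_{i\le p}\binom Ki\le(K+1)^p$ open cells; see \cite[Section~6.1]{mat}.
\end{proof}

\section{Basic Estimates for Damped Newton Steps}\label{est}

The estimates of this section contain no constants depending on the data. To achieve this, we measure distances between the lifted points
\begin{equation*}
R(x):=\big(Q^{1/2}x,r(x)\big)\quad\mbox{and}\quad P^S:=\big(Q^{1/2}y^S,\lm^S\big)
\end{equation*}
in $\R^n\times\R^m$. Given a run of Algorithm~\ref{alg}, write $\ph_k,u_k,r_k,v_k,R_k$ for the values of $\ph,u,r,v,R$ at $x_k$, and set
\begin{equation*}
\dd_k:=\|P^{S_k}-R_k\|,\qquad\ve_k:=t_k\dd_k^2 .
\end{equation*}

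\begin{Proposition}[\bf expansion around the minimizer of a piece]\label{ident}
For every index set $S$ and every $x\in\R^n$ we have
\begin{equation}\label{id}
\ph(x)=\mu_S+\sm\|R(x)-P^S\|^2+\la\lm^S,v(x)\ra.
\end{equation}
Moreover, at each iteration $d_k=y^{S_k}-x_k$ and
\begin{equation}\label{dec}
\dd_k^2=\la Qd_k,d_k\ra+\|A_{S_k}d_k\|^2=-\la\nabla\ph(x_k),d_k\ra=2(\ph_k-\mu_{S_k})>0.
\end{equation}
\end{Proposition}
\begin{proof}
Let $y:=y^S$ and $\lm:=\lm^S$. Then $Qy+c=-A^*\lm$ and $\la\lm,u(y)\ra=\|\lm\|^2$. Hence
\begin{align*}
\ph_\emptyset(x)-\ph_\emptyset(y)&=\sm\la Q(x-y),x-y\ra-\la\lm,u(x)-u(y)\ra\\
&=\sm\la Q(x-y),x-y\ra-\la\lm,r(x)\ra+\la\lm,v(x)\ra+\|\lm\|^2.
\end{align*}
Adding $\sm\|r(x)\|^2-\sm\|\lm\|^2$ to both sides gives \eqref{id}.

Step~2 ensures that $r_k=(u_k)_{S_k}$, so $\ph$ and $\ph_{S_k}$ have the same value and gradient at $x_k$. Thus $d_k$ is the Newton step for the quadratic function $\ph_{S_k}$, and $P^{S_k}-R_k=(Q^{1/2}d_k,A_{S_k}d_k)$. This yields the remaining assertions.
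\end{proof}

With iteration $k$ we associate the vectors
\begin{equation*}
z_k:=(r_{k+1})_{S_k^c}\quad\mbox{and}\quad q_k:=v_k+z_k.
\end{equation*}
The vector $q_k$ supplies the weights mentioned in the introduction. It is nonnegative and vanishes on $S_k$, while $r_l$ vanishes outside $S_l$. Therefore
\begin{equation}\label{zero}
\la r_l,q_k\ra=0\quad\mbox{whenever}\quad S_l=S_k.
\end{equation}

\begin{Theorem}[\bf estimates for one damped step]\label{step}
For each damped iteration $k$ the following assertions hold:

{\bf(i)} $\ve_k/4\le\ph_k-\ph_{k+1}\le\ve_k$.

{\bf(ii)} $\|z_k\|\le\|R_{k+1}-R_k\|\le2\sqrt{\ve_k}$.

{\bf(iii)} $\la r_{k+1},q_k\ra\ge(1-t_k)\ve_k/2$.

{\bf(iv)} There is an index $j=j_k\notin S_k$ such that the number $U:=u_j(y^{S_k})$ is positive and
\begin{equation*}
r_{k+1,j}\ge\frac{(1-t_k)^2\dd_k^2}{2mU},\qquad q_{k,j}\ge t_kU.
\end{equation*}
\end{Theorem}
\begin{proof}
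Omit the index $k$ from $S_k,d_k,t_k,\dd_k,\ve_k$, and put $w:=Ad$. For $\theta\ge0$, split the slope of $\ph$ along the search ray as
\begin{equation}\label{slope}
\chi(\theta):=\la\nabla\ph(x_k+\theta d),d\ra=-\dd^2+\alpha(\theta)+\beta(\theta),
\end{equation}
where
\begin{equation*}
\alpha(\theta):=\theta\la Qd,d\ra+\sum_{j\in S}\big[(u_{k,j}+\theta w_j)_+-u_{k,j}\big]w_j,\qquad
\beta(\theta):=\sum_{j\notin S}(u_{k,j}+\theta w_j)_+w_j.
\end{equation*}
Since $u_{k,j}\ge0$ on $S$, the function $\alpha$ is nondecreasing and $0\le\alpha(\theta)\le\theta\dd^2$. Since $u_{k,j}\le0$ outside $S$, only the indices with $w_j>0$ contribute to $\beta$. Thus $\beta$ is convex with $\beta(0)=0$. Rule \eqref{rule} reads $|\chi(t)|\le(1-t)\dd^2/2$.

The upper bound in (i) follows from $\chi\ge-\dd^2$. For the lower bound, note that $\int_0^t\beta\le t\beta(t)/2$ and
\begin{equation*}
\int_0^t\alpha\le\int_0^t\min\{\theta\dd^2,\alpha(t)\}\,d\theta=t\alpha(t)-\frac{\alpha(t)^2}{2\dd^2}\le\frac{t\alpha(t)}2+\frac{t^2\dd^2}8.
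\end{equation*}
It follows that
\begin{equation*}
\ph_{k+1}-\ph_k\le-\ve+\frac t2\big(\chi(t)+\dd^2\big)+\frac{t\ve}8\le\Big(-\frac12+\frac{1-t}4+\frac t8\Big)\ve\le-\frac\ve4.
\end{equation*}

The first inequality in (ii) holds since $r_k$ vanishes outside $S$. The positive part is nondecreasing and nonexpansive, so $\|r_{k+1}-r_k\|^2\le\la r_{k+1}-r_k,u_{k+1}-u_k\ra$. Hence
\begin{equation*}
\|R_{k+1}-R_k\|^2\le\la\nabla\ph(x_{k+1})-\nabla\ph(x_k),td\ra=t\big(\chi(t)+\dd^2\big)\le3\ve/2,
\end{equation*}
which proves (ii).

Next, \eqref{slope} gives $\beta(t)\ge(1-t)\dd^2/2$. If $j\notin S$ and $r_{k+1,j}>0$, then $q_{k,j}=u_{k+1,j}-u_{k,j}=tw_j$. Thus $\la r_{k+1},q_k\ra=t\beta(t)$, and (iii) follows.

Finally, choose $j\notin S$ with $r_{k+1,j}w_j\ge(1-t)\dd^2/(2m)$. The equalities
\begin{equation*}
U=u_{k,j}+w_j=r_{k+1,j}+(1-t)w_j
\end{equation*}
show that $0<(1-t)w_j\le U\le w_j$. This gives both inequalities in (iv).
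\end{proof}

By (iii), a damped step $i$ makes the weighted sum $\la r,q_i\ra$ positive. By \eqref{zero}, this sum has to return to zero before $S_i$ can be used again. The next theorem limits how fast it can decrease.

\begin{Theorem}[\bf persistence of weighted residuals]\label{pers}
For each iteration $k$ and each vector $q\ge0$ we have
\begin{equation}\label{mass}
\la r_{k+1},q\ra\ge(1-t_k)\la r_k,q\ra+t_k\la\lm^{S_k},q\ra.
\end{equation}
Let further $i$ be a damped iteration, and put $D:=\|R_i-R_k\|$ and $\Delta:=\|P^{S_i}-P^{S_k}\|$. Then
\begin{align}
\la\lm^{S_k},q_i\ra&\ge\ph_i-\ph_k-\sm D^2-\dd_k\big(D+2\sqrt{\ve_i}\big),\label{leak1}\\
\la\lm^{S_k},q_i\ra&\ge\mu_{S_i}-\mu_{S_k}-\sm\Delta^2-3\dd_i\Delta.\label{leak2}
\end{align}
\end{Theorem}
\begin{proof}
Inequality \eqref{mass} follows from $r_{k+1}\ge(u_{k+1})_{S_k}=(1-t_k)r_k+t_k\lm^{S_k}$.

To prove the other two, apply \eqref{id} with $S=S_k$ and $x=x_i$:
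\begin{equation}\label{lv}
\la\lm^{S_k},v_i\ra=\ph_i-\mu_{S_k}-\sm\|R_i-P^{S_k}\|^2.
\end{equation}
Since $\mu_{S_k}=\ph_k-\sm\dd_k^2$ and $\|R_i-P^{S_k}\|\le D+\dd_k$, the right-hand side is at least $\ph_i-\ph_k-\sm D^2-\dd_kD$. Since $r_k,z_i\ge0$, we also have
\begin{equation*}
\la\lm^{S_k},z_i\ra\ge\la\lm^{S_k}-r_k,z_i\ra\ge-2\dd_k\sqrt{\ve_i}.
\end{equation*}
Adding these bounds gives \eqref{leak1}.

Alternatively, use $\ph_i=\mu_{S_i}+\sm\dd_i^2$ and $\|R_i-P^{S_k}\|\le\dd_i+\Delta$. The right-hand side of \eqref{lv} is then at least $\mu_{S_i}-\mu_{S_k}-\sm\Delta^2-\dd_i\Delta$. Since $z_i$ vanishes on $S_i$ and $\ve_i\le\dd_i^2$, we have $\la\lm^{S_k},z_i\ra=\la\lm^{S_k}-\lm^{S_i},z_i\ra\ge-2\dd_i\Delta$. This gives \eqref{leak2}.
\end{proof}

\section{Absence of Jamming}\label{jam}

Fix a nonempty finite initial segment of a run of Algorithm~\ref{alg}. All iterations considered below belong to this segment. Let $\mathcal S$ be the family of index sets used in it, and let $N:=|\mathcal S|$. The values $\ph_k$ decrease strictly by Step~3 and Theorem~\ref{step}(i).

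Call iteration $k$ {\em exceptional} if the interval $[\ph_{k+1},\ph_k)$ contains one of the numbers $\mu_S$ or $\ph(y^S)$ with $S\in\mathcal S$. There are at most $2N$ exceptional iterations, and every full iteration is among them. A {\em phase} is a maximal sequence of consecutive nonexceptional iterations.

Within a phase, all iterations are damped and the number
\begin{equation*}
\gamma:=\max\{\mu_S\,|\,S\in\mathcal S,\ \mu_S<\ph_k\}
\end{equation*}
does not depend on $k$. We have $\mu_{S_k}\le\gamma$ by \eqref{dec}. The {\em heights} $h_k:=\ph_k-\gamma$ satisfy, for all $k$ in the phase,
\begin{equation}\label{height}
0<h_{k+1}<h_k,\qquad\dd_k^2=2(h_k+\gamma-\mu_{S_k})\ge2h_k,\qquad\ve_k\le4(h_k-h_{k+1})<4h_k.
\end{equation}
We now show that the height is halved after a bounded number of iterations. Put
\begin{equation}\label{const}
L:=N(mN+1)^p+1,\qquad\tau:=(320mL^2)^{-2},\qquad B:=5L/\tau.
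\end{equation}

\begin{Theorem}[\bf uniform bound at each height]\label{nojam}
For any $h>0$, a phase contains at most $B$ iterations with $h_k\in[h/2,h]$.
\end{Theorem}
\begin{proof}
These iterations are consecutive, and the sum of their numbers $\ve_k$ is less than $4h$ by \eqref{height}. Call such an iteration {\em short} if $\ve_k\le\tau h$. Fewer than $4/\tau$ of them are not short. It therefore suffices to show that there are no $L$ consecutive short iterations, since the total is then at most $(4/\tau+1)L\le B$.

Suppose that $J$ is a set of $L$ consecutive short iterations. For $k\in J$ we have $\dd_k^2\ge h$ and hence $t_k\le\tau$. For $i,k\in J$, Theorem~\ref{step} gives
\begin{equation*}
|\ph_i-\ph_k|\le L\tau h\quad\mbox{and}\quad\|R_i-R_k\|+2\sqrt{\ve_i}\le2L\sqrt{\tau h}.
\end{equation*}
Insert these bounds into \eqref{leak1} and use $h\le\dd_k^2$ and $L\sqrt\tau\le1$. We obtain
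\begin{equation}\label{eta}
\la\lm^{S_k},q_i\ra\ge-\eta\dd_k^2\quad\mbox{for all }i,k\in J,\quad\mbox{where}\quad\eta:=5L\sqrt\tau=\frac1{64mL}.
\end{equation}

The {\em label} of an iteration $k\in J$ is the pair $(S_k,j_k)$, with $j_k$ from Theorem~\ref{step}(iv). At most $mN$ labels occur. For each of them, say $\kappa$, let $i_\kappa\in J$ maximize $\ve_i$ among the iterations with this label, and set
\begin{equation*}
\xi_\kappa:=q_{i_\kappa}/\ve_{i_\kappa}.
\end{equation*}

\noindent{\bf Claim~1:} {\em If $i\in J$ has label $\kappa$, then $\la r_i,\xi_\kappa\ra=0$ and $\la r_{i+1},\xi_\kappa\ra\ge1/(8m)$.}

\smallskip
The equality follows from \eqref{zero}. The iterations $i$ and $i_\kappa$ have the same index $j$ and the same number $U$ in Theorem~\ref{step}(iv). They also satisfy $\dd_i^2\ge\dd_{i_\kappa}^2/2$ by \eqref{height}, because their index sets agree and $h_i\ge h_{i_\kappa}/2$. Consequently,
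\begin{equation*}
\la r_{i+1},\xi_\kappa\ra\ge r_{i+1,j}\,\xi_{\kappa,j}\ge\frac{(1-\tau)^2\dd_i^2}{2mU}\cdot\frac U{\dd_{i_\kappa}^2}\ge\frac1{8m}.
\end{equation*}

\noindent{\bf Claim~2:} {\em The sets $\Gamma_k:=\{\kappa\,|\,\la r_k,\xi_\kappa\ra>1/(32m)\}$, $k\in J$, are pairwise distinct.}

\smallskip
Take $k<l$ in $J$. Let $i$ maximize $\ve_i$ over $k\le i<l$, let $\kappa$ be its label, and put $M_s:=\la r_s,\xi_\kappa\ra\ge0$. For $k\le s<l$ we have $\ve_s\le\ve_i\le\ve_{i_\kappa}$, so \eqref{mass} and \eqref{eta} yield
\begin{equation*}
M_{s+1}\ge(1-\tau)M_s-\eta\,\ve_s/\ve_{i_\kappa}\ge(1-\tau)M_s-\eta.
\end{equation*}
Apply this inequality from $k$ to $i$ and from $i+1$ to $l$. Since $(1-\tau)^L\ge1/2$, Claim~1 gives
\begin{equation*}
0=M_i\ge\sm M_k-L\eta\quad\mbox{and}\quad M_l\ge\frac1{16m}-L\eta.
\end{equation*}
Thus $M_k\le1/(32m)<M_l$, that is, $\kappa\in\Gamma_l\setminus\Gamma_k$. This proves the claim.

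\smallskip
Now fix $S\in\mathcal S$. For the iterations with $S_k=S$, the vector $r_k=(Ax_k-b)_S$ is an affine function of the point $Ax_k$, which lies in a space of dimension $p$. By Proposition~\ref{count}, these iterations produce at most $(mN+1)^p$ distinct sets $\Gamma_k$. Claim~2 then implies $L\le N(mN+1)^p$, which contradicts \eqref{const}.
\end{proof}

\section{Termination in a Bounded Number of Steps}\label{term}

Theorem~\ref{nojam} does not yet bound the length of a phase, since the height might be halved arbitrarily often. We exclude this next, keeping the notation of Section~\ref{jam}.

Fix a phase. Its {\em critical scales} are the numbers
\begin{equation*}
|\gamma-\mu_S|,\qquad\|P^S-P^T\|^2,\qquad u_j(y^S)^2\qquad\mbox{with }\;S,T\in\mathcal S\;\mbox{ and }\;1\le j\le m.
\end{equation*}
There are at most $3mN^2$ of them. Put
\begin{equation*}
W:=(N+1)^2(B+1),\qquad K:=16^W,\qquad\zeta:=30W(3/4)^W.
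\end{equation*}
Since $W>5\cdot10^5m^2$, these numbers satisfy
\begin{equation}\label{big}
K\ge64W^2\ge3m\quad\mbox{and}\quad2/K\le\zeta\le(128W^3)^{-2}.
\end{equation}
A set $I$ of consecutive iterations of the phase is called {\em quiet} if each critical scale is either {\em low}, meaning less than $h_k/K$ for all $k\in I$, or {\em high}, meaning greater than $Kh_k$ for all $k\in I$. In a quiet set, a critical scale is thus low as soon as it is at most $Kh_k$ for one $k\in I$.

\begin{Theorem}[\bf iterations away from critical scales]\label{quiet}
Every quiet set has fewer than $W$ iterations.
\end{Theorem}
\begin{proof}
Otherwise there is a quiet set $I$ with exactly $W$ iterations. Call $k\in I$ {\em near} if $\gamma-\mu_{S_k}$ is low, and {\em far} if it is high. By \eqref{height},
\begin{equation}\label{nf}
\dd_k^2\le4h_k\;\mbox{ if $k$ is near};\qquad t_k\le2/K\;\mbox{ and }\;\dd_k^2\ge Kh_i\;\mbox{ for all }i\in I\;\mbox{ if $k$ is far}.
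\end{equation}
For $i<k$ in $I$, Theorem~\ref{step}(ii) and \eqref{height} give
\begin{equation}\label{dist}
\|R_i-R_k\|+2\sqrt{\ve_i}\le4W\sqrt{h_i}.
\end{equation}
Since $\ph_i>\ph_k$, it follows from \eqref{leak1} that
\begin{equation}\label{leak3}
\la\lm^{S_k},q_i\ra\ge-8W^2h_i-4W\dd_k\sqrt{h_i}.
\end{equation}
We proceed in three steps.

\medskip
\noindent{\bf Claim~1:} {\em If $k$ is near and $k+1\in I$, then $1-t_k\ge\frac13\sqrt{h_{k+1}/h_k}$.}

\smallskip
Use the notation from the proof of Theorem~\ref{step}, and put
\begin{equation*}
\sigma:=(1-t)\dd,\qquad\omega:=h_{k+1}/K,\qquad U_j:=u_j(y^S)=u_{k,j}+w_j.
\end{equation*}
All low critical scales are less than $\omega$.

Suppose that $j\in S$ and $v_{k+1,j}>0$. Then $w_j\le U_j\le u_{k+1,j}<0$, so $U_j^2\le\dd^2\le4h_k$. Hence $U_j^2$ is low and $v_{k+1,j}^2<\omega$. Therefore
\begin{equation*}
\alpha(t)=t\dd^2+\sum_{j\in S}v_{k+1,j}w_j\ge t\dd^2-\dd\sqrt{m\omega}.
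\end{equation*}
Together with \eqref{slope} and \eqref{rule}, this gives
\begin{equation}\label{bet}
\sum_{j\notin S}z_{k,j}(1-t)w_j=(1-t)\beta(t)\le\tfrac32\sigma^2+\sigma\sqrt{m\omega}\le2\sigma^2+\sm m\omega.
\end{equation}

Now let $z_{k,j}>0$, so that $w_j>0$ and $U_j=z_{k,j}+(1-t)w_j$. If $z_{k,j}\le(1-t)w_j$, then $z_{k,j}^2$ is bounded by the corresponding term of the sum in \eqref{bet}. Otherwise
\begin{equation*}
z_{k,j}\le U_j<2z_{k,j}\le4\sqrt{\ve_k}\le8\sqrt{h_k},
\end{equation*}
so $U_j^2$ is low and $z_{k,j}^2<\omega$. It follows that $\|z_k\|^2\le2\sigma^2+\frac32m\omega$.

Finally, $\ph_{k+1}\le\ph_S(x_{k+1})+\sm\|z_k\|^2$ and $\ph_S(x_{k+1})=\mu_S+\sm\sigma^2\le\gamma+\sm\sigma^2$. Hence
\begin{equation*}
h_{k+1}\le\tfrac32\sigma^2+\tfrac34m\omega\le\tfrac32\sigma^2+\tfrac14h_{k+1}.
\end{equation*}
Thus $h_{k+1}\le2\sigma^2\le8(1-t)^2h_k$, which proves the claim.

\medskip
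\noindent{\bf Claim~2:} {\em If $i<l$ are in $I$ and $S_i=S_l$, then $t_i\le\zeta$.}

\smallskip
For far $i$ this follows from \eqref{nf} and \eqref{big}, so let $i$ be near. Define
\begin{equation*}
M_k:=\frac{\la r_k,q_i\ra}{\sqrt{h_ih_k}}\ge0\quad\mbox{for }\;i<k\le l.
\end{equation*}
Then $M_l=0$ by \eqref{zero}. Theorem~\ref{step}(iii), Claim~1, and $\ve_i\ge2t_ih_i$ give $M_{i+1}\ge t_i/3$. We show that
\begin{equation}\label{rec}
M_{k+1}\ge\frac{M_k}3-\frac{20W}{\sqrt K}\quad\mbox{for }\;i<k<l.
\end{equation}

Suppose first that $k$ is near. By \eqref{nf} and \eqref{dist},
\begin{equation*}
\|P^{S_i}-P^{S_k}\|\le\dd_i+\|R_i-R_k\|+\dd_k\le8W\sqrt{h_i}.
\end{equation*}
So the critical scale $\|P^{S_i}-P^{S_k}\|^2$ is low and hence less than $\omega:=h_{k+1}/K$. Also $|\mu_{S_i}-\mu_{S_k}|<\omega$, since both iterations are near. Thus \eqref{leak2} yields
\begin{equation*}
\la\lm^{S_k},q_i\ra\ge-\tfrac32\omega-6\sqrt{h_i\omega}\ge-8\sqrt{h_ih_{k+1}/K}.
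\end{equation*}
Dividing \eqref{mass} with $q=q_i$ by $\sqrt{h_ih_{k+1}}$ and using Claim~1, we get \eqref{rec}.

Suppose next that $k$ is far. By \eqref{leak3}, \eqref{nf}, and \eqref{big},
\begin{equation*}
t_k\la\lm^{S_k},q_i\ra\ge-\ve_k\Big(\frac{8W^2}K+\frac{4W}{\sqrt K}\Big)\ge-\frac{20Wh_k}{\sqrt K}.
\end{equation*}
Since $M_{k+1}\ge\la r_{k+1},q_i\ra/\sqrt{h_ih_k}$, $1-t_k\ge1/3$, and $h_k\le h_i$, inequality \eqref{mass} gives \eqref{rec} again.

Iterating \eqref{rec}, we arrive at $0=M_l\ge3^{-W}t_i-30W/\sqrt K$. This is the inequality $t_i\le\zeta$.

\medskip
\noindent{\bf Claim~3:} {\em If $i<l$ are in $I$, $S_i=S_l$, and $t_k\le\zeta$ for $i\le k<l$, then $\ve_i\le h_i/(2W)$.}

\smallskip
For $i<k<l$ we have $t_k\dd_k=\sqrt{t_k\ve_k}\le2\sqrt{\zeta h_i}$. Hence \eqref{leak3} implies
\begin{equation*}
t_k\la\lm^{S_k},q_i\ra\ge-\big(8W^2\zeta+8W\sqrt\zeta\big)h_i\ge-16W\sqrt\zeta\,h_i.
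\end{equation*}
Starting from Theorem~\ref{step}(iii) and iterating \eqref{mass}, we obtain
\begin{equation*}
0=\la r_l,q_i\ra\ge\sm(1-\zeta)^W\ve_i-16W^2\sqrt\zeta\,h_i\ge\tfrac14\ve_i-16W^2\sqrt\zeta\,h_i.
\end{equation*}
The claim now follows from \eqref{big}.

\medskip
To finish the proof, delete from $I$ the last occurrence of each index set. This removes at most $N$ iterations and leaves at most $N+1$ blocks of consecutive iterations. By Claim~2, all their stepsizes are at most $\zeta$. From each block delete again the last occurrence in that block of each index set. By Claim~3 and Theorem~\ref{step}(i), every remaining iteration satisfies
\begin{equation*}
h_{k+1}\ge\Big(1-\frac1{2W}\Big)h_k.
\end{equation*}
Each of the resulting blocks has at most $W$ iterations, so its heights lie in an interval $[h/2,h]$. By Theorem~\ref{nojam}, it has at most $B$ iterations. Hence $W+1=|I|+1\le(N+1)^2(B+1)=W$, a contradiction.
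\end{proof}

We can now prove the main result.

\begin{Theorem}[\bf condition-free termination]\label{thm}
There is an absolute constant $C$ with the following property. Consider problem \eqref{main} with $Q$ positive-definite and with an $m\times n$ matrix $A$ of rank $p\ge1$. Then every run of Algorithm~{\rm\ref{alg}}, from any starting point, stops at the minimizer after at most
\begin{equation}\label{bound}
C\,(mN+1)^{10p+15}
\end{equation}
iterations, where $N$ is the number of distinct index sets used in the run. In particular:

{\bf(i)} The number of iterations is at most $C\,4^{m(10p+15)}$.

{\bf(ii)} It is at most $C\,(m+1)^{(p+1)(10p+15)}$ if one of the following rules is used throughout the run: $d_k$ is the graphical derivative-based direction \eqref{gd}; $S_k=\{j\,|\,u_j(x_k)>0\}$; or $S_k=\{j\,|\,u_j(x_k)\ge0\}$.
\end{Theorem}
\begin{proof}
Since \eqref{bound} increases with $N$, it suffices to bound the length of the finite initial segment fixed in Section~\ref{jam}. Consider one of its phases.

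Call an iteration of this phase {\em critical} if $h_k\in[\sigma/K,K\sigma]$ for some critical scale $\sigma>0$. Each such interval is covered by $8W$ intervals of the form $[h/2,h]$. By Theorem~\ref{nojam}, the phase has at most $24mN^2WB$ critical iterations.

Group the other iterations according to the set of critical scales that are less than $h_k/K$. There are at most $3mN^2+1$ groups. Since the heights decrease, each group consists of consecutive iterations and is quiet. By Theorem~\ref{quiet}, the whole phase has at most $28mN^2WB$ iterations.

There are at most $2N$ exceptional iterations and $2N+1$ phases. Using $W\le8N^2B$, we see that the segment has at most
\begin{equation*}
86mN^3WB\le688mN^5B^2
\end{equation*}
iterations. Since $B=5\cdot320^2m^2L^5$ and $L\le2N(mN+1)^p$, this is at most $Cm^5N^{15}(mN+1)^{10p}$ for an absolute constant $C$. This proves \eqref{bound}. The algorithm can stop only in Step~1, and hence it stops at the minimizer.

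Assertion (i) follows from $N\le2^m$ and $m2^m+1\le4^m$. For (ii), apply Proposition~\ref{count} to the functions $u_j$, or to $-u_j$ for the third rule, viewed as affine functions of $Ax$. Taking Proposition~\ref{gdir} into account, we get $N\le(m+1)^p$ in each case. Thus $mN+1\le(m+1)^{p+1}$.
\end{proof}

\begin{Remark}[\bf scope of the theorem]\label{scope}\

{\bf(i)} With $S_k=\{j\,|\,u_j(x_k)>0\}$ and exact line search, an iteration amounts to forming and solving one linear system and to sorting and scanning at most $m$ breakpoints. For fixed $p$, and in particular for fixed $n$, the total number of arithmetic operations and comparisons is thus polynomial in $m$ and $n$. We make no claim about the bit length of the iterates.

{\bf(ii)} The proof of \eqref{bound} uses the positive-definiteness of $Q$ only to ensure that the matrices $H_{S_k}$ are nonsingular. If $Q$ is merely positive-semidefinite, the same bound holds for the length of every run in which these matrices are nonsingular.

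{\bf(iii)} Where no $u_j$ vanishes, the coderivative-based algorithm of \cite{ms} and the semismooth Newton method take the direction of Step~2. At a kink they may also give a hinge term a weight strictly between $0$ and $1$. Such choices are not covered by Theorem~\ref{thm}.
\end{Remark}

The first example below shows that Algorithm~\ref{alg} can return to a piece, so Theorem~\ref{thm} does not follow by simply counting pieces. Compare the cycles in \cite{bg}.

\begin{Example}[\bf recurrence of index sets]
In $\R^3$ let $e:=(-1,-1,-1)$, $g_1:=(-7,4,1)$, $g_2:=(-3,1,0)$, $g_3:=(1,0,0)$, and
\begin{equation*}
\ph(x):=\sm\|x-e\|^2+\frac\rho2\sum_{j=1}^3\la g_j,x\ra_+^2.
\end{equation*}
We have $e=y^S+\sum_{j\in S}\rho\la g_j,y^S\ra g_j$. As $\rho\to\infty$, this tends to the orthogonal decomposition of $e$ with respect to the span of $\{g_j\,|\,j\in S\}$. For $S=\{1,2\}$ and $S=\{2,3\}$ the limits are
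\begin{equation*}
e=\tfrac1{35}(1,3,-5)-\tfrac67g_1+\tfrac{82}{35}g_2\quad\mbox{and}\quad e=(0,0,-1)-g_2-4g_3.
\end{equation*}
For large $\rho$, the signs of $\la g_j,\cdot\ra$ at $y^\emptyset$, $y^{\{1,2\}}$, and $y^{\{2,3\}}$ are therefore $(+,+,-)$, $(-,+,+)$, and $(-,-,-)$. The values of $\ph$ at these points are $4\rho$, $\rho/2450+O(1)$, and $O(1)$. From $x_0=\rho(-1,-4,0)$, three unit steps are thus admissible, and the first four index sets are $\emptyset,\{1,2\},\{2,3\},\emptyset$.
\end{Example}

The second example shows that the stepsize rule matters.

\begin{Example}[\bf no uniform bound for Armijo backtracking]\label{armijo}
Let $n=m=1$, let $\ell$ be a positive integer, and take
\begin{equation*}
\ph(x):=\sm x^2+\sm(1-2^\ell x)_+^2,\qquad x_0:=1.
\end{equation*}
Use the Armijo rule with trial steps $1,\frac12,\frac14,\ldots$ and any sufficient decrease parameter in $(0,\frac12]$. If $x_k=2^{-k}$ with $k<\ell$, then $d_k=-x_k$. The unit step is rejected since $\ph(0)=\frac12\ge\ph(x_k)$, and the step $\frac12$ is accepted. Hence $x_k=2^{-k}$ for all $k\le\ell$, and more than $\ell$ iterations are needed. These steps satisfy \eqref{rule} with the factor $1-t_k$ omitted, so that factor cannot be dropped.
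\end{Example}

\section{Applications to Constrained Optimization}\label{appl}

Consider the constrained problem
\begin{equation}\label{coop}
\mbox{minimize }\;\psi(x)\;\mbox{ subject to }\;f(x)\in\Theta
\end{equation}
with a closed convex set $\Theta$, and its augmented Lagrangian
\begin{equation*}
\mathcal L(x,\lm,\rho):=\psi(x)+\frac\rho2\,{\rm dist}^2\big(f(x)+\rho^{-1}\lm;\Theta\big)-\frac1{2\rho}\|\lm\|^2.
\end{equation*}
Minimizing this function in $x$ is the task considered in \cite[Example~5.7]{ms}. A larger penalty parameter $\rho$ speeds up the multiplier iterations but worsens the conditioning of this task. For quadratic programs, the number of Newton steps nevertheless stays bounded.

\begin{Corollary}[\bf uniformity in the penalty parameter]\label{alm}
In \eqref{coop}, let $\psi$ be a strongly convex quadratic function on $\R^n$, let $f$ be affine, and let $\Theta$ be a product of nonempty closed intervals. Let $m\ge1$ be the number of finite endpoints of those intervals that are not singletons, and put $\nu:=\min\{m,n\}$. Then $\mathcal L(\cdot,\lm,\rho)$ is of the form \eqref{main} up to a constant. For every multiplier $\lm$, every $\rho>0$, and every starting point, Algorithm~{\rm\ref{alg}} with one of the rules in Theorem~{\rm\ref{thm}(ii)} finds its minimizer in at most
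\begin{equation*}
C\min\big\{4^m,(m+1)^{\nu+1}\big\}^{10\nu+15}
\end{equation*}
iterations. The same holds for any convex quadratic $\psi$ if a proximal term $\frac\sigma2\|x-\hat x\|^2$ is added, uniformly in $\sigma>0$ and $\hat x\in\R^n$.
\end{Corollary}
\begin{proof}
The squared distance from $z\in\R$ to an interval with endpoints $\alpha<\beta$ is $(z-\beta)_+^2+(\alpha-z)_+^2$, where terms with infinite endpoints are omitted. Singleton intervals and the proximal term contribute convex quadratic functions. Absorbing $\sqrt\rho$ into $A$ and $b$, we obtain \eqref{main} with $m$ hinge terms and $p\le\nu$. If $p=0$, the function is quadratic and one iteration suffices. Otherwise Theorem~\ref{thm} applies.
\end{proof}

\begin{Remark}[\bf further models]
Theorem~\ref{thm} also applies to the following problems, provided that the directions and stepsizes are those of Algorithm~\ref{alg}.

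{\bf(i)} The extended linear-quadratic programs of \cite[Example~5.6]{ms} in which the primal matrix is positive-definite, the dual set is $\R^m_+$, and the dual matrix is diagonal with positive diagonal entries. Other dual sets and matrices are not treated here.

{\bf(ii)} The subproblems of the dual augmented Lagrangian method for the least-squares Lasso \cite{lst}. They have two hinge terms per feature, and $p$ is at most the number of observations. The bound is independent of the entries of the design matrix and of the regularization and penalty parameters.

{\bf(iii)} Squared-hinge support vector machines with all coefficients regularized \cite{kd,man}. For a fixed number of features, the exact line search method of \cite{kd}, with its linear systems solved exactly, needs a number of iterations polynomial in the number of samples, whatever the data and the regularization parameter.
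\end{Remark}

The augmented Lagrangians in \cite{ms} also include second-order cone constraints. We close by showing that Corollary~\ref{alm} has no counterpart for them, even if only a fixed accuracy is required.

\begin{Example}[\bf jamming for the second-order cone]
In \eqref{coop}, let $n=2$, let $\psi(x):=\sm\|x-e\|^2$ with $e:=(2,0)$, let $f(x):=(x,1)$, and let $\Theta$ be the second-order cone in $\R^3$. Then
\begin{equation*}
\ph_\rho(x):=\mathcal L(x,0,2\rho)=\sm\|x-e\|^2+\frac\rho2\big(\|x\|-1\big)_+^2,
\end{equation*}
and by symmetry the minimizer of $\ph_\rho$ lies on the first coordinate axis. Run Newton's method with exact line search from $x_0:=(0,1+1/\rho)$. We claim that, for each fixed $k$, we have $x_k\to\hat x:=(0,1)$ as $\rho\to\infty$, and $\|x_k\|>1$ for large $\rho$. In particular, $\ph_\rho$ is twice differentiable at these iterates.

The claim holds for $k=0$. Suppose that it holds for $k$, and put $\sigma:=\|x_k\|-1>0$. From $\ph_\rho(x_k)\le\ph_\rho(x_0)$ and $x_k\to\hat x$ we get $\rho\sigma^2\to0$. Let $g:=x_k/\|x_k\|$, and let $g'$ be a unit vector orthogonal to $g$. The Newton direction is
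\begin{equation*}
d_k=-\frac{\la x_k-e,g\ra+\rho\sigma}{1+\rho}\,g-\frac{\la x_k-e,g'\ra}{1+\rho\sigma/(1+\sigma)}\,g'.
\end{equation*}
Since $|\la x_k-e,g'\ra|\to2$, the ratio of the first coefficient to the second is $O((1+\rho\sigma)^2/\rho)$, which tends to zero. So the search line converges to the tangent of the unit circle at $\hat x$.

The point $x_{k+1}$ lies on the search line, and $\limsup\|x_{k+1}\|\le1$ because $\ph_\rho(x_{k+1})$ is bounded. Hence $x_{k+1}\to\hat x$. If $\|x_{k+1}\|\le1$ for arbitrarily large $\rho$, exact line search would give $\la x_{k+1}-e,d_k\ra=0$ for these $\rho$. In the limit we would get $\la\hat x-e,(1,0)\ra=0$, which is false. This proves the claim.

Consequently, the number of iterations needed to come within distance $\frac12$ of the minimizer tends to infinity as $\rho\to\infty$.
\end{Example}

\end{document}
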